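# Estimating Volume in Polylogarithmically Many Annealing Phases

Claude

*Autonomous unpublished manuscript*

## Abstract

The volume algorithm of Lovász and Vempala draws $O^*(n)$ points from $O^*(\sqrt n)$ distributions, or *phases*. We show that, given a sampler for Gaussians restricted to a convex body in $\mathbb R^n$, its volume can be estimated to relative error $\varepsilon$ with only $O(\log^3(n/\varepsilon))$ phases, and still with $O^*(n)$ points. The centers of the Gaussians move, along a path determined by one random point of the body.

We also prove that an algorithm which sees only $S$ sample points needs $\Omega(\sqrt n/\log(nS))$ phases in either of two cases: its weights are logconcave and rotationally symmetric about the given interior point, or they are spherical Gaussians chosen in advance. These results concern the number of distributions sampled, not the number of membership queries.

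## 1 Introduction

Since the work of Dyer, Frieze and Kannan [7], the standard way to estimate the volume of a convex body $K\subseteq\mathbb R^n$ has been to sample from a sequence of distributions on it. The early algorithms used uniform distributions on a chain of $O^*(n)$ bodies. (The asterisk hides logarithmic factors and the dependence on the error.) Lovász and Vempala [20] replaced the bodies by exponential weights. This cut the number of phases to $O^*(\sqrt n)$ and the number of sample points to $O^*(n)$, and gave their $O^*(n^4)$ algorithm.

At the other extreme, Eldan [9] showed that polynomially many points from the uniform distribution alone do not determine the volume. We ask how many distributions are really needed.

There are good reasons to expect the answer $\sqrt n$. The ratio of two normalizing constants is normally estimated by importance sampling, which requires the two distributions to overlap. Under overlap requirements, square-root lower bounds were proved by Kalai and Vempala [15] for annealing in convex optimization, and by Štefankovič, Vempala and Vigoda [22] for partition functions. Later cooling schedules [6, 18, 5] make the phases cheaper, but to our knowledge none has fewer than about $\sqrt n$ phases in the worst case. The lower bounds of [17, 14] concern a different resource, the number of samples, for an oracle that reveals only the energy.

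Overlap can be avoided by thermodynamic integration (see [12]). Along a path of weights, the derivative of the logarithm of the normalizing constant is an expectation, and can be estimated in one phase. If this derivative is close to a polynomial of low degree, then a few of its values determine its integral. The difficulty is to find a path on which this holds for every convex body. Cooling about a fixed center is not such a path: we will hide a constant factor of the volume in any one of about $\sqrt n$ short temperature intervals.

Our path starts from one random point $X\in K$. We observe $X$ through Gaussian noise, as $G+\tau X$, and take the conditional distribution of $X$ given the observation. These are the distributions of Eldan's stochastic localization [10], in its Bayesian form [8]. Within each step, however, we keep the noise $G$ fixed as $\tau$ varies. The main lemma says that conditional expectations are then exponentially close to polynomials in $\tau$, with no dependence on the dimension.

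To state the results, let $f$ be a logconcave function, such as the indicator of $K$. A *sampler* for $f$ takes a weight $w\ge0$ and returns an independent point with density proportional to $fw$. The number of *phases* is the number of different weights used. A *spherical Gaussian weight* has the form $e^{c\cdot x-s|x|^2/2}$ with $s\ge0$. We write $B$ for the unit ball, and assume $n\ge2$ and $0<\varepsilon\le1/2$.

**Theorem 1.1** *Let $f$ be logconcave on $\mathbb R^n$, with $0<\int f<\infty$. Suppose that $f\ge e^{-n}\sup f$ on some ball of radius $1$, and that a point $X$ with density $f/\int f$ satisfies $\mathsf E|X-\mathsf EX|^2\le R^2$ for a given $R\ge1$. Then $\int f$ can be estimated to relative error $\varepsilon$, with probability at least $4/5$, using one evaluation of $f$,*

$$O\Big(\log^3\frac{nR}{\varepsilon}\Big)\ \text{phases},\qquad\text{and}\qquad O\Big(\frac n{\varepsilon^2}\log^3\frac{nR}{\varepsilon}\Big)\ \text{sample points}.$$

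*All weights are spherical Gaussians, and all are fixed as soon as the first sample point has been drawn.*

For a convex body the evaluation is unnecessary. One more phase removes the roundness assumption.

**Corollary 1.2** *Given only a sampler for an arbitrary convex body in $\mathbb R^n$, its volume can be estimated to relative error $\varepsilon$, with probability at least $3/4$, using $O(\log^3(n/\varepsilon))$ phases and $O(n\varepsilon^{-2}\log^3(n/\varepsilon))$ sample points. The weights are spherical Gaussians after a common linear change of coordinates.*

The next theorem shows that both the moving center and the first sample point matter. It assumes no overlap, and the algorithm sees the entire sample points and may process them in any way.

**Theorem 1.3** *There are absolute constants $c,C>0$ such that the following holds for all $m,S\ge1$. Suppose that an algorithm accesses $K$ only through a sampler, uses at most $m$ phases and $S$ sample points, and estimates $\mathrm{vol}(K)$ within a factor $2$ with probability at least $3/4$. Then*

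$$m\ge \frac{c\sqrt n}{\ln(nS)}$$

*in each of the following cases.*

(a) *It works whenever $B\subseteq K\subseteq\sqrt nB$, and its weights, which may be chosen adaptively, are logconcave and rotationally symmetric about the origin.*

(b) *It works whenever $B\subseteq K\subseteq(nS)^CB$, and its weights are spherical Gaussians, with arbitrary centers, chosen before any sample is seen.*

Case (a) covers the main algorithm of [20], with its sampler viewed as a black box. Indeed, a point of their pencil with density proportional to $e^{-ax_0}$ projects to a point of $K$ with weight $\int_{|x|}^{2D}e^{-at}\,dt$, and $x_0$ can be generated from the projection. So their number of phases is optimal in this class, up to logarithmic factors, even if any polynomial number of samples is allowed.

The main lemma uses Appell polynomials. These appear together with Poincaré inequalities in recent work on the KLS conjecture [2, 19], and polynomial approximation for a fixed strongly logconcave measure is studied in [23]. Approximation by low-degree polynomials in time was used for diffusion samplers in [11]. Our lower bound builds on Eldan's method [9] of hiding a radial density behind Poisson deletions.

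Section 2 describes the algorithm, Section 3 collects the tools, and Section 4 contains the analysis. Theorem 1.3 is proved in Section 5.

## 2 The volume algorithm

Let $f$ satisfy the assumptions of Theorem 1.1, and put $\pi=f/\int f$. We write $\gamma$ for the standard Gaussian measure on $\mathbb R^n$ and for its density.

### 2.1 Sampling

We treat the sampler as exact. If each of $S$ calls has total variation error at most $\beta/S$, then by coupling the success probability changes by at most $\beta$.

Our weights can also be viewed as exponential weights on a pencil, as in [20], provided the pencil is sharpened by a paraboloid. On the convex set $\{(x_0,x):x\in K,\ x_0\ge|x|^2/2\}$, the density proportional to $e^{c\cdot x-sx_0}$, with $s>0$, has marginal proportional to $e^{c\cdot x-s|x|^2/2}$ on $K$.

### 2.2 The moving center

Let $X$ have density $\pi$, and let $G_0,\dots,G_M$ be independent standard Gaussian vectors, independent of $X$. Define

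$$h_{j,\tau}(x)=\tau\,G_j\cdot(x-X)-\frac{\tau^2}2|x-X|^2 .$$

For positive numbers $t_0,\dots,t_M$, put $c_j=\sum_{i\le j}t_iG_i$ and $s_j=\sum_{i\le j}t_i^2$, and let

$$H_j(x)=\sum_{i\le j}h_{i,t_i}(x)=c_j\cdot(x-X)-\frac{s_j}2|x-X|^2,\qquad Z_j=\int fe^{H_j}.$$

If $t_0$ is small, then $Z_0$ is close to $\int f$. If $s_M$ is large, then $Z_M$ is close to the known number

$$Z_*=f(X)\int e^{H_M}=f(X)\Big(\frac{2\pi}{s_M}\Big)^{n/2}e^{|c_M|^2/(2s_M)}.$$

(In this formula only, $\pi$ is the usual constant.) It remains to estimate the ratios $Z_j/Z_{j-1}$.

Let $\mu_{j,\tau}$ be the distribution with density proportional to $fe^{H_{j-1}+h_{j,\tau}}$. Define

$$\Psi_j(\tau)=\ln\int fe^{H_{j-1}+h_{j,\tau}},\qquad D_{j,\tau}(x)=G_j\cdot(x-X)-\tau|x-X|^2 .$$

Differentiating under the integral gives

$$\ln\frac{Z_j}{Z_{j-1}}=\int_0^{t_j}\Psi_j'(\tau)\,d\tau,\qquad \Psi_j'(\tau)=\int D_{j,\tau}\,d\mu_{j,\tau}.\tag{1}$$

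### 2.3 Integration along the path

We evaluate (1) by the $k$-point Gauss–Legendre rule. This rule has nodes $u_1,\dots,u_k\in(0,1)$ and positive coefficients $\omega_1,\dots,\omega_k$ with sum $1$. It satisfies $\int_0^1p=\sum_i\omega_ip(u_i)$ for every polynomial $p$ of degree less than $2k$.

> **Volume algorithm:**
>
> **V1.** Set $\eta=\varepsilon/80$ and
> $$L=\Big\lceil\ln\frac{144n^3R^2}{\eta^4}\Big\rceil,\qquad k=2\Big\lceil\log_2\frac{384nL}\eta\Big\rceil,\qquad \delta=\frac1{16\sqrt k},$$
> $$M=512kL,\qquad N=\frac{18nL}{\eta^2}.$$
> Let $t_0=\eta/(2R)$, and $t_j=\delta\sqrt{s_{j-1}}$ for $j=1,\dots,M$.
>
> **V2.** Draw $X$ from the sampler with weight $1$, and generate $G_0,\dots,G_M$.
>
> **V3.** For $1\le j\le M$ and $1\le i\le k$, put $\tau=t_ju_i$ and draw $\lceil\omega_iN\rceil$ points from $\mu_{j,\tau}$. Let $Y_{ji}$ be the average of $D_{j,\tau}$ over these points.
>
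> **V4.** Return
> $$Z_*\exp\Big(-\sum_{j=1}^M\sum_{i=1}^kt_j\omega_iY_{ji}\Big).$$

There are $1+Mk=O(k^2L)$ phases and at most $1+M(N+k)=O(nkL^2/\varepsilon^2)$ sample points. Both $k$ and $L$ are $O(\log(nR/\varepsilon))$, which gives the counts in Theorem 1.1.

### 2.4 Outline of analysis

There are four sources of error, and each has expected size at most $\eta$:

1. Replacing the integrals in (1) by sums (Lemma 4.2).
2. Replacing expectations by sample averages (Lemma 4.3).
3. Replacing $\int f$ by $Z_0$ (Lemma 4.4).
4. Replacing $Z_M$ by $Z_*$ (Lemma 4.4).

Most of the work goes into the first, which rests on Lemma 3.3.

## 3 Analysis tools

### 3.1 Logconcavity

We use Prékopa's theorem that marginals of logconcave functions are logconcave [21]. We also use the following case of the Brascamp–Lieb inequality [3].

**Theorem 3.1** *Suppose that the density of a probability measure $\nu$ is a logconcave function times $e^{-s|x|^2/2}$, where $s>0$. Then every smooth $u\in L^2(\nu)$ satisfies*
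$$\mathrm{Var}_\nu(u)\le \frac1s\int|\nabla u|^2d\nu.$$

The next lemma bounds the effect of a small translation.

**Lemma 3.2** *For every $v\in\mathbb R^n$, we have $\int|\pi(x+v)-\pi(x)|\,dx\le4n|v|$.*

**Proof.** We may assume that $f\ge e^{-n}\sup f$ on $B$ and that $t=|v|\in(0,1)$. For $u\in B$, logconcavity gives $\pi((1-t)x+tu)\ge e^{-nt}\pi(x)$. Taking $u=0$ and $u=v/t$, and substituting $y=(1-t)x$, we get

$$\int\min\{\pi(y),\pi(y+v)\}\,dy\ge(1-t)^ne^{-nt}\ge1-2nt .$$

This is equivalent to the claim. □

### 3.2 Polynomial approximation

In this subsection $\nu$ is any measure satisfying the hypothesis of Theorem 3.1 with $s=1$. Let $X\sim\nu$ and $G\sim\gamma$ be independent. We work in $\mathcal H=L^2(\nu\otimes\gamma)$, with norm $\|\cdot\|$ and variables $(x,y)$. Let $P_\tau$ be conditional expectation given $G+\tau X$. It is the orthogonal projection onto the functions of $y+\tau x$.

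**Lemma 3.3** *For every integer $k\ge1$ there are bounded operators $Q_0,\dots,Q_{k-1}$ on $\mathcal H$ with the following property. For every $g\in L^2(\nu)$, viewed as a function of $x$ alone, and every $|\tau|\le1/(16\sqrt k)$,*

$$\Big\|P_\tau g-\sum_{j<k}\tau^jQ_jg\Big\|\le5\cdot2^{-k}\|g\| .$$

We will compare $P_\tau$ with the projection onto a space of polynomials in $y+\tau x$. The first step is to parametrize this space.

Define symmetric $j$-tensors $A_j(x)$, the normalized Appell polynomials of $\nu$, by the power series

$$\frac{e^{\xi\cdot x}}{\mathsf Ee^{\xi\cdot X}}=\sum_{j\ge0}\langle\xi^{\otimes j},A_j(x)\rangle .$$

Then $A_0=1$, and $\mathsf EA_j(X)=0$ for $j\ge1$. For a symmetric $j$-tensor $F$, let $F_i$ be obtained by fixing one index to be $i$. Differentiating the series gives

$$\partial_i\langle F,A_j\rangle=\langle F_i,A_{j-1}\rangle .\tag{2}$$

Theorem 3.1 and induction on $j$ now give

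$$\mathsf E\langle F,A_j(X)\rangle^2\le|F|^2,\tag{3}$$

where $|F|^2$ is the sum of the squares of all entries.

Let $\mathcal P\subseteq\mathcal H$ be the space of polynomials in $y$ of degree less than $k$. Define operators from $\mathcal P$ to $\mathcal H$ by

$$(U_jp)(x,y)=\langle\nabla^jp(y),A_j(x)\rangle,\qquad U(\tau)=\sum_{j<k}\tau^jU_j .$$

In particular, $U_0$ is the inclusion.

**Lemma 3.4** *We have $\|U_j\|\le k^{j/2}$. For every $p\in\mathcal P$, the function $U(\tau)p$ depends only on $y+\tau x$.*

**Proof.** The Hermite expansion gives $\mathsf E|\nabla^jp(G)|^2\le k^j\|p\|^2$, so the first claim follows from (3).

By (2), $\partial_{x_i}U_jp=\partial_{y_i}U_{j-1}p$ for $j\ge1$. Also $\partial_{x_i}U_0p=0$ and $\partial_{y_i}U_{k-1}p=0$. Hence $(\partial_{x_i}-\tau\partial_{y_i})U(\tau)p=0$ for all $i$, which is the second claim. □

Let $\Pi_\tau$ be the orthogonal projection onto $U(\tau)\mathcal P$.

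**Lemma 3.5** *If $\theta=|\tau|\sqrt k\le1/16$ and $g\in L^2(\nu)$, then $\|P_\tau g-\Pi_\tau g\|\le2^{-k}\|g\|$.*

**Proof.** Put $\phi=P_\tau g-\Pi_\tau g$. By Lemma 3.4, $P_\tau-\Pi_\tau$ is an orthogonal projection. Thus $\phi$ is orthogonal to $U(\tau)\mathcal P$, it has the form $\Phi(y+\tau x)$, and $\|\phi\|^2=\langle\phi,g\rangle$.

Expand $\phi$ in Hermite polynomials of $y$:

$$\phi=\sum_{d\ge0}\phi_d,\qquad\phi_d=\sum_{|\alpha|=d}\frac{b_\alpha(x)}{\alpha!}\mathrm{He}_\alpha(y),\qquad b_\alpha(x)=\int\Phi(w)\,(\mathrm{He}_\alpha\gamma)(w-\tau x)\,dw .$$

There is an $x$ for which $\Phi(\cdot+\tau x)\in L^2(\gamma)$. By Cauchy–Schwarz, the last integral therefore converges for all $x$ and can be differentiated under the integral sign. This gives $\partial_ib_\alpha=\tau b_{\alpha+e_i}$.

Write $a_d=\|\phi_d\|$, and let $p_d(y)=\mathsf E\phi_d(X,y)$. For $d<k$ we bound $\phi_d-p_d$ and $p_d$ separately. First, by Theorem 3.1,

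$$\|\phi_d-p_d\|^2\le\tau^2\sum_{|\alpha|=d}\sum_i\frac{\mathsf Eb_{\alpha+e_i}(X)^2}{\alpha!}=\tau^2(d+1)a_{d+1}^2\le\theta^2a_{d+1}^2 .$$

Second, $p_d\in\mathcal P$, and $U_jp_d$ has Hermite degree exactly $d-j$ in $y$. Hence

$$0=\langle\phi,U(\tau)p_d\rangle=\|p_d\|^2+\sum_{j=1}^d\tau^j\langle\phi_{d-j},U_jp_d\rangle .$$

Lemma 3.4 then gives $\|p_d\|\le\sum_{j=1}^d\theta^ja_{d-j}$. Adding the two bounds,

$$a_d\le\theta a_{d+1}+\sum_{j=1}^d\theta^ja_{d-j}\qquad(0\le d<k).\tag{4}$$

It follows by induction that $a_d\le a_{d+1}/2$ for all $d<k$. Indeed, if $a_0\le\dots\le a_d$, then the sum in (4) is at most $a_d/15$, and so $a_d\le a_{d+1}/14$. Therefore $a_0\le2^{-k}a_k\le2^{-k}\|\phi\|$.

Since $g$ does not depend on $y$,

$$\|\phi\|^2=\langle\phi,g\rangle=\langle\phi_0,g\rangle\le2^{-k}\|\phi\|\,\|g\| .\qquad\square$$

**Proof of Lemma 3.3.** Put $\delta=1/(16\sqrt k)$ and complexify the spaces. For complex $|z|\le2\delta$, let $V(z)=\sum_{j<k}z^jU_j^*$. By Lemma 3.4,

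$$\|U(z)-U_0\|\le\frac17,\qquad\|V(z)-U_0^*\|\le\frac17,\qquad\|V(z)U(z)-I\|\le\frac{15}{49}.$$

So $U(z)\big(V(z)U(z)\big)^{-1}V(z)$ is analytic on this disc, with norm at most $(8/7)^2\cdot49/34<2$. For real $z$ we have $V(z)=U(z)^*$, and this operator equals $\Pi_z$.

Let $Q_j$ be its Taylor coefficients at $0$. Cauchy's estimate gives $\|Q_j\|\le2(2\delta)^{-j}$. For $|\tau|\le\delta$, the terms with $j\ge k$ have total norm at most $4\cdot2^{-k}$. Together with Lemma 3.5, this proves the claim. □

## 4 Analysis of the volume algorithm

Put $W_i=G_i+t_iX$. The following lemma connects the algorithm to Section 3.2.

**Lemma 4.1** *For fixed $j\ge1$ and $\tau\ge0$, the measure $\mu_{j,\tau}$ is the conditional distribution of $X$ given $W_0,\dots,W_{j-1}$ and $G_j+\tau X$.*

**Proof.** We have $e^{h_{j,\tau}(x)}=\gamma(G_j+\tau X-\tau x)/\gamma(G_j)$. Up to a factor independent of $x$, this is the likelihood of the observation $G_j+\tau X$ when the unknown point is $x$. The same holds for the earlier observations, and Bayes' rule applies. □

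### 4.1 Quadrature

**Lemma 4.2**
$$\mathsf E\Big|\ln\frac{Z_M}{Z_0}-\sum_{j,i}t_j\omega_i\Psi_j'(t_ju_i)\Big|\le\eta .$$

**Proof.** Fix $j$ and condition on $W_0,\dots,W_{j-1}$. Then $X$ has distribution $\mu_{j,0}$, and $G=G_j$ is an independent standard Gaussian vector.

Translate $\mu_{j,0}$ to have mean zero, multiply lengths by $\sqrt{s_{j-1}}$, and divide $\tau$ by $\sqrt{s_{j-1}}$. This preserves $h_{j,\tau}$ and the quadrature error. The interval of integration becomes $[0,\delta]$, and the distribution of $X$ becomes a measure $\nu$ as in Section 3.2. Write $\Psi$ for $\Psi_j$ in these coordinates. By (1) and Lemma 4.1,

$$\Psi'(\tau)=(G+2\tau X)\cdot P_\tau X-\tau P_\tau|X|^2-G\cdot X-\tau|X|^2 .$$

Let $p(\tau)$ be the same expression with $P_\tau$ replaced by $\sum_{l<k}\tau^lQ_l$. It is a polynomial in $\tau$ of degree at most $k$, with random coefficients.

Theorem 3.1 gives $\mathsf E|X|^2\le n$ and $\mathsf E|X|^4\le n^2+4n\le5n^2$. By Lemma 3.3 and Cauchy–Schwarz, for each $\tau\in[0,\delta]$,

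$$\mathsf E|\Psi'(\tau)-p(\tau)|\le5\cdot2^{-k}\Big(n\sqrt{1+4\delta^2}+\sqrt5\,\delta n\Big)\le6n2^{-k}.$$

The rule integrates every realization of $p$ exactly, and its coefficients are positive with sum $1$. So the expected absolute error in step $j$ is at most $12\delta n2^{-k}$. Summing over $j$ gives

$$12\delta Mn2^{-k}=384nL\sqrt k\,2^{-k}\le384nL\,2^{-k/2}\le\eta .\qquad\square$$

*Remark.* Averaging $\Psi'$ over $X$ and $G$ gives the relation between mutual information and mean-square error of [13]. Smoothness of that average would not be enough here, since the algorithm follows a single realization of the path.

### 4.2 Variance

**Lemma 4.3**
$$\mathsf E\Big|\sum_{j,i}t_j\omega_i\big(Y_{ji}-\Psi_j'(t_ju_i)\big)\Big|\le\eta .$$

**Proof.** Fix $j$ and $\tau$. Let $W=G_j+\tau X$, and let $X'$ be a point drawn from $\mu_{j,\tau}$. By Lemma 4.1, $(W,X')$ has the same distribution as $(W,X)$. Hence $W-\tau X'$ is a standard Gaussian vector. Now

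$$\nabla D_{j,\tau}(X')=G_j-2\tau(X'-X)=2(W-\tau X')-G_j ,$$

so $\mathsf E|\nabla D_{j,\tau}(X')|^2\le9n$. By Theorem 3.1, $\mathsf E\,\mathrm{Var}_{\mu_{j,\tau}}(D_{j,\tau})\le9n/s_{j-1}$.

Given $X,G_0,\dots,G_M$, the averages $Y_{ji}$ are independent and have means $\Psi_j'(t_ju_i)$. The second moment of the sum in the lemma is therefore at most

$$\sum_{j,i}\frac{t_j^2\omega_i^2}{\omega_iN}\cdot\frac{9n}{s_{j-1}}=\frac{9n\delta^2M}N=\frac{18nL}N=\eta^2 .\qquad\square$$

### 4.3 The ends of the path

**Lemma 4.4** *We have $\mathsf E\,|Z_0/\int f-1|\le\eta$ and $\mathsf E\,|Z_M/Z_*-1|\le\eta$.*

**Proof.** Let $X'$ be an independent copy of $X$. Then

$$\frac{Z_0}{\int f}=\frac{\mathsf E_{X'}\gamma(G_0+t_0(X-X'))}{\gamma(G_0)}.$$

Since $\int|\gamma(y+v)-\gamma(y)|\,dy\le|v|$, the first expectation is at most $t_0\mathsf E|X-X'|\le2t_0R=\eta$.

For the second, write $s=s_M$. We have

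$$s=t_0^2(1+\delta^2)^M\ge t_0^2e^L\ge\frac{36n^3}{\eta^2}.$$

Let $G'$ be a new standard Gaussian vector, and put $v=c_M/s+G'/\sqrt s$. Completing the square gives

$$\frac{Z_M}{Z_*}=\frac{\mathsf E_{G'}\pi(X+v)}{\pi(X)}.$$

The vector $v$ is independent of $X$, with mean zero and covariance $(2/s)I$. By Lemma 3.2, the second expectation is at most $4n\mathsf E|v|\le4n\sqrt{2n/s}\le\eta$. □

**Proof of Theorem 1.1.** The four errors in Lemmas 4.2–4.4 have total expectation at most $4\eta$. With probability at least $4/5$, their sum is at most $20\eta=\varepsilon/4$. Since $|\ln(1+a)|\le2|a|$ for $|a|\le1/2$, the logarithm of the output is then within $\varepsilon/2$ of $\ln\int f$. □

### 4.4 Rounding the body

**Proof of Corollary 1.2.** We use two known facts.

- For a centered logconcave distribution with covariance $\Sigma$, the empirical second-moment matrix $\widehat\Sigma$ of $O(n)$ independent points satisfies $\frac12\Sigma\preceq\widehat\Sigma\preceq\frac32\Sigma$ with probability at least $0.99$ [1].
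- A convex body with covariance $I$ contains the unit ball about its centroid [16].

Apply the first fact to points $(X-X')/\sqrt2$, where $X$ and $X'$ are independent and uniform in $K$. This takes one phase. With probability at least $0.99$, the body $2\widehat\Sigma^{-1/2}K$ has covariance between $I$ and $8I$. Its indicator then satisfies the assumptions of Theorem 1.1 with $R=\sqrt{8n}$. No evaluation is needed, since $f(X)=1$. □

## 5 Lower bounds

Call a weight *radial* if it is logconcave and rotationally symmetric about the origin. We prove Theorem 1.3(a) with some slack, which will be used in part (b).

**Lemma 5.1** *Suppose that an algorithm accesses $K$ only through a sampler, using at most $m$ adaptively chosen radial weights and $S$ sample points, where $m,S\ge1$. Suppose that it estimates the volume within a factor $3$, with probability at least $2/3$, whenever $B\subseteq K\subseteq\sqrt nB$. Then $m=\Omega(\sqrt n/\ln(nS))$.*

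Throughout this section put $T=nS$. We may assume that $\ln T\le c\sqrt n$ for a small absolute constant $c$, since otherwise $m\ge1$ suffices. In particular, $n$ is large.

### 5.1 The random bodies

Let $C_0$ be a large absolute constant, fixed before $c$. Set

$$\rho=10\sqrt{\ln T},\qquad\Lambda=\frac n{8\rho^2},\qquad\Delta=\frac{C_0\rho}{\sqrt n},\qquad J=\Big\lfloor\frac1{2\rho\Delta}\Big\rfloor=\Theta\Big(\frac{\sqrt n}{\ln T}\Big).$$

The left half of the interval $I=[\rho-1/\rho,\rho]$ contains $J$ consecutive *windows* $[r_j,r_j+\Delta]$. Fix a smooth nondecreasing function $\chi$, equal to $0$ on $(-\infty,0]$ and to $4$ on $[1,\infty)$. For $0\le r\le\rho$, define

$$\lambda_0(r)=\Lambda e^{r^2-\rho^2},\qquad\lambda_j(r)=\lambda_0(r)+\chi\Big(\frac{r-r_j}\Delta\Big)\quad(1\le j\le J).$$

On $I$ we have

$$\lambda_0\ge e^{-2}\Lambda\ge4,\qquad\lambda_0''\ge3\rho^2e^{-2}\Lambda\ge\frac n{20}.\tag{5}$$

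In particular, $\lambda_j\le2\lambda_0$ on all of $[0,\rho]$.

The function $\psi_j(r)=\ln\lambda_j(r)-r^2/2$ is convex and nondecreasing. To see this, write it as $r^2/2+\ln(1+q)$ plus a constant, where $q=\lambda_j/\lambda_0-1\ge0$ vanishes outside $I$. By (5) and $\rho\le1/\Delta$,

$$|q'|=O\Big(\frac1{\Lambda\Delta}\Big)=O\Big(\frac{\Delta}{C_0^2}\Big),\qquad|q''|=O\Big(\frac1{\Lambda\Delta^2}\Big)=O\Big(\frac1{C_0^2}\Big).$$

So $\psi_j''\ge1-|q''|-|q'|^2\ge0$ for large $C_0$. Also $\psi_j'(0)=0$.

Take a Poisson process of pairs $(u,b)\in\mathbb R^n\times\mathbb R$ with intensity $\gamma(du)\,e^b\,db$, as in the construction of Brown and Resnick [4]. For $0\le j\le J$, define the convex set

$$K_j=\{x\in\rho B:\ u\cdot x+\psi_j(|x|)\le b\ \text{ for all pairs }(u,b)\}.$$

The pairs that exclude a point $x\in\rho B$ have total intensity $\mathsf Ee^{u\cdot x+\psi_j(|x|)}=\lambda_j(|x|)$. Thus

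$$\mathsf P(x\in K_j)=e^{-\lambda_j(|x|)}.$$

The pairs that cut the ball $rB$ have total intensity

$$\mathsf Ee^{r|u|+\psi_j(r)}\le e^{r\sqrt n+r^2/2+\psi_j(r)}=e^{r\sqrt n}\lambda_j(r).$$

This is finite for $r=\rho$, so only finitely many pairs matter. For $r=\rho/\sqrt n$ it is less than $1/n$. Hence, with probability at least $1-1/n$,

$$\frac\rho{\sqrt n}B\subseteq K_j\subseteq\rho B.\tag{6}$$

Up to a fixed scaling, this is the roundness condition of Lemma 5.1.

Let $v_j=\mathsf E\,\mathrm{vol}(K_j)$. On $(0,\rho]$, the logarithmic derivative of $r^{n-1}e^{-\lambda_0(r)}$ is at least $(n-1)/\rho-2\rho\Lambda\ge n/(2\rho)$. Shifting by $1/(2\rho)$ shows that radii below $\rho-1/(2\rho)$ contribute at most $e^{-n/(4\rho^2)}v_0$ to $v_0$. At all larger radii, $\lambda_j=\lambda_0+4$. Therefore

$$v_j\le\big(e^{-4}+e^{-n/(4\rho^2)}\big)v_0\le\frac{v_0}{50}\qquad(1\le j\le J).\tag{7}$$

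### 5.2 Hiding the constraints

The *ideal sampler* with index $j$ is the sampler for the function $e^{-\lambda_j(|x|)}$ on $\rho B$. We may assume that the algorithm keeps to its budgets on every input and makes exactly $S$ calls. If a weight has integral zero on $K_j$, we let the sampler answer arbitrarily.

**Lemma 5.2** *For each $j$, we have $\mathrm{Var}(\mathrm{vol}(K_j))\le v_j^2/T$. Moreover, the run of the algorithm on the random body $K_j$ is within total variation distance $1/n$ of its run with the ideal sampler of index $j$.*

**Proof.** We drop the index $j$. Let $\kappa(x,y)$ be the intensity of the pairs that exclude both $x$ and $y$. Bounding a minimum by a geometric mean,

$$\kappa(x,y)=\mathsf E\min\big\{e^{u\cdot x+\psi(|x|)},e^{u\cdot y+\psi(|y|)}\big\}\le\sqrt{\lambda(|x|)\lambda(|y|)}\;e^{-|x-y|^2/8}.$$

If $x\cdot y\le|x||y|/2$, then $|x-y|^2\ge3|y|^2/4$, and so

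$$\kappa(x,y)\le2\Lambda e^{(|y|^2-\rho^2)/2-3|y|^2/32}\le2\Lambda e^{-3\rho^2/32}\le nT^{-9}.$$

Fix $x_1,\dots,x_S\in\rho B$, and let $\mathcal E$ be the event that they all lie in $K$. By the independence property of the Poisson process,

$$\mathsf P(y\in K\mid\mathcal E)\le e^{-\lambda(|y|)}\exp\Big(\min\Big\{2\Lambda,\sum_i\kappa(x_i,y)\Big\}\Big).$$

On a sphere about the origin, the points $y$ with $x_i\cdot y>|x_i||y|/2$ for some $i$ form a fraction at most $Se^{-n/8}$. So the last factor has spherical average at most

$$e^{T^{-8}}+Se^{-n/8+2\Lambda}\le1+\frac1T .$$

It follows that for every radial weight $w$,

$$\mathsf E\Big(\int_Kw\ \Big|\ \mathcal E\Big)\le\Big(1+\frac1T\Big)\int_{\rho B}we^{-\lambda}.\tag{8}$$

Take $w=1$ and all $x_i=x$, and integrate against $\mathsf P(x\in K)\,dx$. This gives the variance bound.

Now fix the random choices of the algorithm. A sequence of answers $x_1,\dots,x_S$ determines its weights $w_1,\dots,w_S$. For almost every sequence with $\prod_iw_i(x_i)>0$, the integrals $\int_Kw_i$ are almost surely positive given $\mathcal E$, because $K$ then contains a neighborhood of each $x_i$. The density of such a sequence, averaged over $K$, is at least

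$$\mathsf P(\mathcal E)\;\mathsf E\Big(\prod_i\frac{w_i(x_i)}{\int_Kw_i}\ \Big|\ \mathcal E\Big)\ \ge\ \Big(1+\frac1T\Big)^{-S}\prod_i\frac{w_i(x_i)e^{-\lambda(|x_i|)}}{\int_{\rho B}w_ie^{-\lambda}} .$$

Here we used $\mathsf P(\mathcal E)\ge\prod_ie^{-\lambda(|x_i|)}$, Jensen's inequality for the convex function $\prod_iz_i^{-1}$, and (8). The product on the right is the density of the sequence under the ideal sampler. So the total variation distance is at most $S/T=1/n$. □

### 5.3 Hiding the step

**Lemma 5.3** *Let $w$ be a radial weight. For all but at most five indices $j\ge1$, the answers of the ideal samplers $0$ and $j$ to $w$ are within total variation distance $1/T$.*

**Proof.** Let $e^{-\varphi}$ be the density of $|x|$ under the ideal sampler $0$. The function $\varphi$ is convex, and we take it to be lower semicontinuous. By (5), $\varphi(r)-nr^2/40$ is convex on $I$. Let $a$ be the point of $I$ nearest to a minimizer of $\varphi$. At most five windows meet $(a-2\Delta,a+2\Delta)$.

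Suppose that window $j$ lies to the right of this interval. Then $\varphi$ is nondecreasing to the right of $a$. Beyond $a+\Delta$, its slope is at least $n\Delta/20$ wherever it is finite. Thus

$$\varphi(r)\ge\varphi(r-\Delta)+\frac{n\Delta^2}{20}\qquad(r\ge a+2\Delta).$$

Integrating gives $\mathsf P(|x|\ge r_j)\le e^{-n\Delta^2/20}\le e^{-\rho^2}$. For a window on the left, the symmetric argument gives $\mathsf P(|x|\le r_j+\Delta)\le e^{-\rho^2}$.

In both cases the ratio $e^{\lambda_0-\lambda_j}$ lies in $[e^{-4},1]$ and is constant outside an event of probability at most $e^{-\rho^2}$. The total variation distance is therefore at most $e^{4-\rho^2}\le1/T$. □

**Proof of Lemma 5.1.** Run the algorithm with the ideal sampler $0$. Its weights have at most $5m$ exceptional indices in total. So some fixed $j\ge1$ is exceptional with probability at most $5m/J$.

Couple this run, call by call, with the run for the ideal sampler $j$. By Lemma 5.3, the two differ with probability at most $5m/J+S/T$. By Lemma 5.2, the outputs on $K_0$ and $K_j$ are then within total variation distance $5m/J+3/n$.

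On the other hand, by (6) and Chebyshev's inequality, with probability at least $1-5/n$ the body $K_i$ is a valid input and has volume in $[v_i/2,3v_i/2]$. Consider the event that the output is at least $v_0/6$. It has probability at least $2/3-5/n$ on $K_0$. By (7), it has probability at most $1/3+5/n$ on $K_j$. Hence $5m/J\ge1/3-13/n$, and so $m\ge J/16$. □

This proves Theorem 1.3(a).

### 5.4 Weights chosen in advance

We reduce part (b) to Lemma 5.1 using a randomly rotated pencil with a two-dimensional axis. On this pencil, a weight fixed in advance is either nearly radial on the cross-sections, or is concentrated where the cross-sections are known.

**Proof of Theorem 1.3(b).** We may assume that $m\le S$: otherwise we replace $S$ by $\max\{S,m\}$, which changes $\ln(nS)$ by at most a constant factor unless $m>\sqrt n$ already. Put

$$D=6\sqrt n,\qquad\xi=T^{-2},\qquad\beta=T^{-8},\qquad\alpha=\frac{\xi\beta}8,\qquad\ell=\frac{100D}\alpha .$$

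Given a convex body $K\subseteq\mathbb R^{n-2}$ with $6B\subseteq K\subseteq DB$, define

$$K'=\{(t,y,z)\in\mathbb R\times\mathbb R\times K:\ |z|+\beta|y|\le\alpha t+3,\ \ t\le\ell\}.$$

Then $B\subseteq K'\subseteq T^CB$ for an absolute constant $C$. The fiber over $z$ is a triangle of area $(100D+3-|z|)^2/(\alpha\beta)$. So $\mathrm{vol}(K')$ determines $\mathrm{vol}(K)$ to within $3\%$.

We run the given algorithm on a uniformly random rotation of $K'$, and simulate its sampler. In the coordinates of $K'$, each weight has the form $e^{-V}$, where

$$V(x)=\frac s2|x|^2-a\cdot x,\qquad a=(a_1,a_2,a_z).$$

The weights are independent of the rotation. Hence, with probability at least $1-m\xi\sqrt n\ge1-1/n$, all of them satisfy $|a_2|\ge\xi|a|$. Assume that this is so.

*Small tilts: $|a|\le T^{-3}$.* Here $|a_z\cdot z|\le T^{-2}$ on $K'$, so dropping this term changes the distribution by at most $2T^{-2}$ in total variation. After it is dropped, Prékopa's theorem shows that the marginal of $z$ is given by a known radial weight on $K$. We get $z$ by one call to the sampler for $K$, and generate $(t,y)$ from its known conditional distribution.

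*Large tilts: $|a|>T^{-3}$.* We claim that every $x=(t,y,z)\in K'$ with $r=|z|>6$ satisfies

$$V(x)\ge\min_{K'}V+T^2.\tag{9}$$

Such a point has $\beta|y|+r/2\le\alpha t$. There are two cases.

If $st\ge4|a|$, put $h=r/(2\alpha)\le t$ and $x'=(t-h,y,0)\in K'$. Then

$$V(x)-V(x')\ge\frac{sth}2-|a|h-|a|r\ge|a|r\Big(\frac1{2\alpha}-1\Big).$$

If $st<4|a|$, put $h=r/(2\beta)$ and $x'=(t,y+h\,\mathrm{sign}(a_2),0)$. Since $|y|+h\le\alpha t/\beta$, we have $x'\in K'$ and

$$V(x)-V(x')\ge\xi|a|h-\frac{sh\alpha t}\beta-|a|r\ge|a|r\Big(\frac\xi{4\beta}-1\Big).$$

Both bounds exceed $T^2$, which proves (9).

Contracting by a factor $2$ toward a minimizer of $V$ on $K'$ lowers $V$ by at least $T^2/2$ at each point satisfying (9). So these points have probability at most $2^ne^{-T^2/2}\le T^{-2}$. We can therefore answer the call by sampling from $e^{-V}$ on $K'\cap\{|z|\le6\}$, a set that does not depend on $K$.

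The simulation uses at most $m$ radial weights and $S$ sample points from $K$. Its total error is at most $1/n+2S/T^2\le2/n$. It thus estimates $\mathrm{vol}(K)$ within a factor $3$ with probability at least $2/3$. After scaling by $1/6$, Lemma 5.1 in dimension $n-2$ completes the proof. □

## 6 Concluding remarks

1. Each phase in step V3 contributes just one number, the mean of a quadratic function. So, given one random point of a convex body with $B\subseteq K\subseteq RB$, its volume can be estimated from $O(\log^3(nR/\varepsilon))$ such means.

2. By Lemma 4.1, conditional on the distribution used in any single phase, $X$ is an exact sample from that distribution. A random walk for that phase can therefore start in stationarity at $X$. We have not derived a better bound on membership queries from this.

3. For unrestricted adaptive logconcave weights, we do not know whether the number of phases must grow with $n$ when polynomially many samples are allowed. The exponent $3$ in Corollary 1.2 may not be optimal.

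## References

[1] R. Adamczak, A. Litvak, A. Pajor and N. Tomczak-Jaegermann: Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles, *J. Amer. Math. Soc.* **23** (2010).

[2] K. Balasubramanian and S. Kasiviswanathan: A dimension-free bound on the Poincaré constant of isotropic log-concave measures, arXiv:2610.07728.

[3] H. J. Brascamp and E. H. Lieb: On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, *J. Funct. Anal.* **22** (1976).

[4] B. M. Brown and S. I. Resnick: Extreme values of independent stochastic processes, *J. Appl. Probab.* **14** (1977).

[5] A. Cornelissen, S. Apers and S. Gribling: Improved quantum volume estimation with transducers and amortized quantum walks, arXiv:2609.40217.

[6] B. Cousins and S. Vempala: Gaussian cooling and $O^*(n^3)$ algorithms for volume and Gaussian volume, *SIAM J. Comput.* **47** (2018).

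[7] M. Dyer, A. Frieze and R. Kannan: A random polynomial-time algorithm for approximating the volume of convex bodies, *J. ACM* **38** (1991).

[8] A. El Alaoui and A. Montanari: An information-theoretic view of stochastic localization, *IEEE Trans. Inform. Theory* **68** (2022).

[9] R. Eldan: A polynomial number of random points does not determine the volume of a convex body, *Discrete Comput. Geom.* **46** (2011).

[10] R. Eldan: Thin shell implies spectral gap up to polylog via a stochastic localization scheme, *Geom. Funct. Anal.* **23** (2013).

[11] K. Gatmiry, S. Chen and A. Salim: High-accuracy and dimension-free sampling with diffusions, preprint (2026).

[12] A. Gelman and X.-L. Meng: Simulating normalizing constants: from importance sampling to bridge sampling to path sampling, *Statist. Sci.* **13** (1998).

[13] D. Guo, S. Shamai and S. Verdú: Mutual information and minimum mean-square error in Gaussian channels, *IEEE Trans. Inform. Theory* **51** (2005).

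[14] H. Guo, H. Liu, X. Yang, Y. Yin and Y. Zhang: Optimal simulated annealing for partition function estimation, arXiv:2609.20337.

[15] A. T. Kalai and S. Vempala: Simulated annealing for convex optimization, *Math. Oper. Res.* **31** (2006).

[16] R. Kannan, L. Lovász and M. Simonovits: Isoperimetric problems for convex bodies and a localization lemma, *Discrete Comput. Geom.* **13** (1995).

[17] V. Kolmogorov: A faster approximation algorithm for the Gibbs partition function, *Proc. COLT* (2018).

[18] Y. Kook and S. Vempala: Thin-shell stability of Gaussian cooling: logconcave sampling with sesteric complexity from a cold start, arXiv:2609.15884.

[19] S. Li and I. Zadik: Functional inequalities from the fundamental limits of Bayesian estimation, arXiv:2611.05831.

[20] L. Lovász and S. Vempala: Simulated annealing in convex bodies and an $O^*(n^4)$ volume algorithm, *J. Comput. System Sci.* **72** (2006).

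[21] A. Prékopa: On logarithmic concave measures and functions, *Acta Sci. Math. Szeged* **34** (1973).

[22] D. Štefankovič, S. Vempala and E. Vigoda: Adaptive simulated annealing: a near-optimal connection between sampling and counting, *J. ACM* **56** (2009).

[23] Gaussian-rate polynomial approximation for strongly log-concave measures, arXiv:2612.44755.
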